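# Certifying Lagrangian Lower Bounds Without Synchronization Under Randomly Ordered Solves

Claude

*Autonomous unpublished manuscript*

***Abstract*— In asynchronous price-based coordination of a mixed-integer linear system, subsystems answer at different prices, so their answers cannot be added into a lower bound. This article asks whether the replies already received contain such a bound anyway. Suppose that $I$ subsystems share $m$ coupling constraints and solve their subproblems optimally, that their coupling terms have a known bound $C$, and that prices have norm at most $R$. Suppose also that each price goes to each subsystem with conditional probability at least $p$. Prices may otherwise depend on the past in any way. It is proved that, with probability $1-\delta$, a linear program built from $N$ replies certifies a bound within $\epsilon$ of the smallest true dual value at their prices, once $N$ exceeds a constant times $(m/p)\ln(N/\delta)\ln(NCR/\epsilon)$. For $p=1/I$, some price rules require order $Im\log(CR/\epsilon)$ replies, so the result is optimal up to one logarithmic factor when $\epsilon\le CR/(8Im)$ and $\delta$ is a fixed number below $1/2$. A special case is an approximate Tverberg theorem for randomly colored points chosen by an adaptive adversary. Bounded delay alone does not give the guarantee.**

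***Note to Practitioners*—A coordinator that stores past prices and optimal subproblem values can obtain a lower bound from one linear program, without pausing any subsystem. The bound is always valid. Its quality is guaranteed when the next subsystem to start is random. The constants are conservative, and no computational tests are reported.**

***Index Terms*— Asynchronous algorithms, lower bounds, mixed-integer linear programming (MILP), surrogate Lagrangian relaxation, Tverberg partitions.**

## I. Introduction

Distributed and asynchronous surrogate Lagrangian relaxation (DA-SLR), introduced by Bragin, Yan, and Luh [1], updates prices whenever one subsystem replies. One part of the method remains synchronous. Its stopping test needs a lower bound, which is computed by freezing the prices and solving every subproblem [1, Sec. III-E]. Replies to different prices cannot simply be added. If two subsystems have dual functions $\lambda$ and $-\lambda$, replies at $1$ and $-1$ sum to $2$, although the optimal cost is $0$.

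Is a good lower bound already contained in the asynchronous replies? By concavity, a subsystem's replies bound its dual function from below on the convex hull of the prices it has seen. These bounds can be added wherever all the hulls meet. The arrival order should therefore split the prices into a *Tverberg partition*, that is, into classes whose convex hulls have a common point.

Two obstacles prevent the use of known results on random Tverberg partitions. First, prices react to earlier replies, so the points depend on the earlier colors. Such dependence can keep two hulls disjoint forever. Second, a common point is not enough. Each subsystem interpolates its own function from its own samples, and the interpolated values must have a large sum.

Section III overcomes both obstacles for optimally solved subproblems, bounded prices and coupling terms, and random starting order. With equally likely subsystems, $m$ times two logarithmic factors replies per subsystem suffice. No convergence property of the prices is used. Section IV shows that this count is nearly optimal. It also shows that the guarantee can fail for DA-SLR under the "freshness" assumption of [1].

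## II. Literature Review

### A. Bounds in Asynchronous Coordination

DA-SLR extends the sequential method of [2]. Among bundle methods, van Ackooij and Frangioni [3] bound unevaluated components by interpolation and a Lipschitz constant. The linear program used below is their "upper model" with the sign reversed, and it is not claimed as new. Asynchronous level methods use Lipschitz estimates or occasional common evaluation points [4]. Fischer [5] treats outdated replies as an inexact oracle. Certificates assembled from the record of a run are studied in [6], where each query concerns the whole function.

These works design or analyze particular algorithms. To the author's knowledge, none bounds how many single-subsystem replies are needed for a certificate when the price rule is arbitrary.

### B. Random Tverberg Partitions

Tverberg's theorem [7] splits any $(I-1)(m+1)+1$ points of $\mathbb R^m$ into $I$ classes with intersecting hulls. Soberón [8] showed that a random coloring works for polynomially many points. De Loera and Hogan [9] obtained thresholds for independent points from balanced distributions. Har-Peled and Zhou [10] use order $m^2\log m$ points per color. The recent work [11] rescales a given point set by a Forster transform and then uses samples of size nearly linear in the dimension.

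In all these results the points do not depend on the colors, and the colors carry no values. The present theorem retains nearly linear dependence on $m$ without either restriction. In exchange, it allows an error $\epsilon$, which Example 1 shows to be unavoidable. The proof uses Sarkaria's tensor lifting [12], as does [8].

### C. Online Row Sampling

Online leverage-score sampling [13] is robust to adaptively chosen rows, as proved by Goranci *et al.* [14]. Proposition 3 below is a variant of that result in which one of $I$ rows is drawn at each step. Its proof is included. It uses the orthogonality of recursive residuals [15] and the matrix Freedman inequality [16]. Correcting sample weights by least squares is familiar from $\ell_1$ sampling [17]. Here the weights and their corrections are constructed online, and they balance prices and values simultaneously.

## III. Lower Bounds From Asynchronous Replies

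### A. MILP System and Asynchronous Solves

For $I\ge2$ subsystems and $m\ge1$ coupling constraints, consider

$$\min\Big\{\sum_{i=1}^I f_i(x_i):\ \sum_{i=1}^I g_i(x_i)=0,\ x_i\in X_i\Big\}. \tag{1}$$

The sets $X_i$ are nonempty compact mixed-integer sets. The cost $f_i$ and the usage $g_i:X_i\to\mathbb R^m$ are affine. Define

$$q_i(\lambda)=\min_{x_i\in X_i}\{f_i(x_i)+\lambda^Tg_i(x_i)\},\qquad q=\sum_i q_i. \tag{2}$$

Every value of $q$ is a lower bound for (1).

*Assumption 1 (Bounded Usage):* The coordinator knows $C>0$ such that $\|g_i(x_i)\|_\infty\le C$ on $X_i$ for all $i$.

Each $q_i$ is then concave and $C$-Lipschitz in the $\ell_1$ norm.

Solves are numbered in the order in which they start. In solve $k$, subsystem $j_k$ reads a price $\lambda^k$ and solves its subproblem optimally. It reports the cost and usage of its solution, which reveal $b_k=q_{j_k}(\lambda^k)$.

*Assumption 2 (Random Starts):* There are $p>0$ and a filtration $(\mathcal F_k)$ such that $\lambda^k$ is $\mathcal F_{k-1}$-measurable, $j_k$ is $\mathcal F_k$-measurable, and

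$$\Pr(j_k=i\mid\mathcal F_{k-1})\ge p\quad\text{for all }i,k.$$

Necessarily $p\le1/I$. The assumption holds in two natural settings.

1. Each idle thread takes the current price and a uniformly random subproblem. Then $p=1/I$, whatever the solving and communication times.
2. Solving times are independent exponentials with rates $\nu_i$, and all subsystems see the same broadcast. A subsystem restarts as soon as it finishes, before its reply has affected the price. Then $p=\min_i\nu_i/\sum_i\nu_i$, apart from the initial solves.

One admissible price rule is that of DA-SLR [1, eqs. (5)–(8)]. With $\tilde g^k$ the sum of the latest reported usages and $k$ counting price updates, it reads

$$\lambda^{k+1}=\lambda^k+t_k\frac{\tilde g^k}{\|\tilde g^k\|_2},\qquad t_k=\Big(1-\frac{1}{Mk^{1-k^{-r}}}\Big)t_{k-1}. \tag{3}$$

Here $M>1$ and $0<r<1$, and the update is skipped if $\tilde g^k=0$. Since $k^{k^{-r}}=1+O(k^{-r}\ln k)$, the step length $t_k$ has order $k^{-1/M}$.

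### B. The Best Bound Contained in the Replies

Suppose that solves $1,\dots,K$ have returned, and let $S_i=\{k\le K:j_k=i\}$. Define

$$B_K=\max_{u\ge0,\ \mu\in\mathbb R^m}\Big\{\sum_k u_kb_k-C\sum_i\|\mu_i-\mu\|_1:\ \sum_{k\in S_i}u_k=1,\ \mu_i=\sum_{k\in S_i}u_k\lambda^k\ \ \forall i\Big\}. \tag{4}$$

This is a linear program. Set $B_K=-\infty$ if some $S_i$ is empty. Additional replies never decrease the bound.

*Proposition 1 (Validity and Optimality):* Under Assumption 1, $B_K\le\sup q$. If every $S_i$ is nonempty, some MILP system satisfying Assumption 1 is consistent with all reported costs and usages and has optimal cost exactly $B_K$.

*Proof:* Concavity and the Lipschitz bound give

$$q_i(\mu)\ge\sum_{k\in S_i}u_kb_k-C\|\mu_i-\mu\|_1.$$

Summing over $i$ proves validity. By linear programming duality,

$$B_K=\min\Big\{\sum_i\phi_i:\ \sum_i\gamma_i=0,\ \|\gamma_i\|_\infty\le C,\ \phi_i+\gamma_i^T\lambda^k\ge b_k\ \ \forall i,\ k\in S_i\Big\}. \tag{5}$$

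Take an optimal solution of (5). Let subsystem $i$ choose, through binary variables, either one of its reported cost–usage pairs or the pair $(\phi_i,\gamma_i)$. Every reported pair is still optimal at its price. The new pairs together form a feasible solution of cost $B_K$, which is optimal by validity. □

Thus no better bound can be deduced from these data.

### C. Quality of the Bound

***Main Theorem:*** Suppose that Assumptions 1 and 2 hold and that $\|\lambda^k\|_1\le R$ for $k\le N$. Let $0<\epsilon\le CR$, $0<\delta<1$, and $N\ge3$. If

$$N\ge1000\,\frac{m+2}{p}\,\ln\frac N\delta\,\ln\frac{NCR}{\epsilon}, \tag{6}$$

then, with probability at least $1-\delta$,

$$B_N\ge\min_{k\le N}q(\lambda^k)-\epsilon. \tag{7}$$

The coordinator has observed only one of the $I$ terms of each $q(\lambda^k)$. By shifting the filtration, the theorem applies to any $N$ consecutive solves.

*Corollary 1 (The $N$th Best Price):* Suppose that Assumptions 1 and 2 hold, all prices satisfy $\|\lambda^k\|_1\le R$, and $\epsilon,\delta,N$ are as above, with $\delta$ replaced by $\delta\epsilon/(3ICR)$ in (6). With probability at least $1-\delta$, for all $K\ge N$ simultaneously, $B_K+2\epsilon$ is at least the $N$th largest of $q(\lambda^1),\dots,q(\lambda^K)$.

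*Proof:* All these dual values lie within $ICR$ of $q(0)$. Rounding them down to the grid $q(0)+\epsilon\mathbb Z$ gives at most $3ICR/\epsilon$ possible levels $\ell$.

For each level, select the first $N$ solves with $q(\lambda^k)\ge\ell$. Whether solve $k$ is selected is $\mathcal F_{k-1}$-measurable, so the selected solves satisfy Assumption 2. If fewer than $N$ exist, pad the list with fictitious solves at price zero and independent uniform labels. Apply the theorem and take a union bound over the levels. Finally, choose $\ell$ by rounding down the $N$th largest value. □

*Corollary 2 (DA-SLR):* Let prices follow (3) from a fixed initial price and step length, and suppose that Assumptions 1 and 2 hold. For each $a>0$, almost surely, for all large $K$,

$$B_K\ge\min_{K-\ln^3K<k\le K}q(\lambda^k)-K^{-a}.$$

*Proof:* Step lengths are bounded, so $R=O(K)$ is admissible. Apply the theorem to the last $N=\lceil\ln^3K\rceil$ solves, with $\delta=K^{-2}$ and $\epsilon=K^{-a}$. The right side of (6) is $O(\ln^2K)$. The Borel–Cantelli lemma completes the proof. □

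*Corollary 3 (Online Tverberg Theorem):* An adversary places $N$ points in the unit $\ell_1$ ball of $\mathbb R^m$, one at a time. Each point receives one of $I$ colors uniformly at random, and the adversary sees that color before placing the next point. Let $\epsilon,\delta,N$ be as in the Main Theorem with $C=R=1$ and $p=1/I$. With probability at least $1-\delta$, there is a point whose $\ell_1$ distances to the $I$ color hulls sum to at most $\epsilon$.

*Proof:* Take $q_i\equiv0$ for all $i$. □

### D. Proof of the Main Theorem

The proof has three steps. Step 1 represents possible replies by vectors and gives them weights whose total grows exponentially. Step 2 finds a positive combination of the observed vectors that remains small. Step 3 normalizes this combination into a feasible point of (4). The weights depend on unobserved values, but they are needed only in the analysis.

Throughout, let $\eta=1/(128\ln(N/\delta))$. Both logarithms in (6) exceed one, so $\eta\le1/128$ and $N\ge1000I(m+2)$.

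#### Step 1 (Lifting and Rescaling)

Define

$$y_k=(1,\lambda^k/R),\qquad v_{k,i}=\frac1{CR}\Big(q_i(\lambda^k)-q_i(0)-\frac{q(\lambda^k)-q(0)}{I}\Big). \tag{8}$$

Then $\|y_k\|_2^2\le2$. The vector $(v_{k,i})_i$ is obtained by centering a vector in $[-1,1]^I$. Hence

$$\sum_iv_{k,i}=0,\qquad |v_{k,i}|\le2,\qquad \sum_iv_{k,i}^2\le I.$$

Consider the Euclidean space

$$\mathcal Z=\Big\{(a_1,\dots,a_I,\tau)\in(\mathbb R^{m+1})^I\times\mathbb R:\ \sum_ia_i=0\Big\},$$

whose dimension is $n=(I-1)(m+1)+1\le N$. Given a weight $w_k>0$, define $z_{k,i}\in\mathcal Z$ by

$$\langle z_{k,i},(a,\tau)\rangle=w_k(a_i^Ty_k+\tau v_{k,i}). \tag{9}$$

Its $i'$th block is $w_k(\mathbf 1_{i'=i}-1/I)y_k$, and its last coordinate is $w_kv_{k,i}$. In particular, $\sum_iz_{k,i}=0$. As operators on $\mathcal Z$, put

$$W_k=\mathrm{Id}+\sum_{l\le k}\sum_iz_{l,i}z_{l,i}^T.$$

*Proposition 2 (Growth of the Weights):* There are $\mathcal F_{k-1}$-measurable weights $w_k>0$ such that, with $\Omega=\sum_{k\le N}w_k^2$,

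$$z_{k,i}^TW_{k-1}^{-1}z_{k,i}\le p\eta\quad\forall k,i,\qquad I(1+\Omega)^{m+2}\ge(1+p\eta)^N. \tag{10}$$

*Proof:* Let $A_k=\mathrm{Id}+\sum_{l\le k}w_l^2y_ly_l^T$, a matrix of order $m+1$. Let $\hat a_{k,i}$ minimize

$$\|a\|_2^2+\sum_{l\le k}w_l^2(v_{l,i}-a^Ty_l)^2$$

over $a\in\mathbb R^{m+1}$. Let $\rho_k$ be one plus the sum of these $I$ minimum values. Completing the square shows that the quadratic form of $W_k$ is

$$Q_k(a,\tau)=\sum_i(a_i+\tau\hat a_{k,i})^TA_k(a_i+\tau\hat a_{k,i})+\rho_k\tau^2. \tag{11}$$

Given $w_1,\dots,w_{k-1}$, set

$$\chi_k=y_k^TA_{k-1}^{-1}y_k,\qquad \xi_{k,i}=v_{k,i}-\hat a_{k-1,i}^Ty_k,\qquad \sigma_k=\chi_k+\frac{\sum_i\xi_{k,i}^2}{\rho_{k-1}}.$$

Since $y_k\ne0$, we have $\sigma_k>0$. Choose $w_k^2=p\eta/\sigma_k$.

By (11) and the Cauchy–Schwarz inequality,

$$(a_i^Ty_k+\tau v_{k,i})^2=\big((a_i+\tau\hat a_{k-1,i})^Ty_k+\tau\xi_{k,i}\big)^2\le\sigma_kQ_{k-1}(a,\tau).$$

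This proves the first part of (10).

Adding one observation to each least-squares problem gives

$$\det A_k=(1+w_k^2\chi_k)\det A_{k-1},\qquad \rho_k=\rho_{k-1}+\frac{w_k^2\sum_i\xi_{k,i}^2}{1+w_k^2\chi_k}.$$

Consequently,

$$\rho_k\det A_k=(1+w_k^2\sigma_k)\,\rho_{k-1}\det A_{k-1},$$

and therefore $\rho_N\det A_N=(1+p\eta)^N$.

Taking $a=0$ in each least-squares problem gives $\rho_N\le1+I\Omega$. The arithmetic–geometric mean inequality gives

$$\det A_N\le\Big(1+\frac{2\Omega}{m+1}\Big)^{m+1}\le(1+\Omega)^{m+1}.$$

The second part of (10) follows. □

The exponent in (10) is $m+2$, although $\mathcal Z$ has dimension about $Im$. Using $\det W_k$ as the potential would lose a factor of order $I$.

#### Step 2 (A Small Positive Combination)

First equalize the probabilities. Given $\mathcal F_{k-1}$ and $j_k=i$, *retain* solve $k$ with probability $p/\Pr(j_k=i\mid\mathcal F_{k-1})$. Use independent auxiliary randomness, and include it in $\mathcal F_k$. For each $i$, solve $k$ is then retained with label $i$ with conditional probability exactly $p$.

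Let $z_k=z_{k,j_k}$ for a retained solve, and $z_k=0$ otherwise. Then $\mathbb E[z_k\mid\mathcal F_{k-1}]=0$. Define

$$V_k=p\,\mathrm{Id}+\sum_{l\le k}z_lz_l^T,$$

and let $E_k$ be the event that $V_l\succeq\frac p2W_l$ for all $l\le k$.

The following inequality is [16, Th. 1.2]. Let $\Theta_k$ be a martingale of symmetric $d\times d$ matrices with $\Theta_0=0$ and increments $Y_k$. Suppose that, almost surely, $Y_k\preceq L\,\mathrm{Id}$ and $\sum_k\mathbb E[Y_k^2\mid\mathcal F_{k-1}]\preceq\sigma^2\mathrm{Id}$. Then

$$\Pr\big(\exists k:\lambda_{\max}(\Theta_k)\ge s\big)\le d\exp\Big(-\frac{s^2/2}{\sigma^2+Ls/3}\Big). \tag{12}$$

*Proposition 3 (Spectral Comparison):* $\Pr(E_N)\ge1-(n+NI)e^{-3/(100\eta)}$.

*Proof:* Identify $\mathcal Z$ isometrically with $\mathbb R^n$. Let $Z_k$ be the $(n+NI)\times n$ matrix with the following row blocks:

- block $0$ is the identity;
- block $l$, for $1\le l\le k$, has rows $z_{l,1}^T,\dots,z_{l,I}^T$;
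- all later blocks are zero.

Then $Z_t^TZ_k=W_k$ for $t\ge k$, and $P_k=Z_kW_k^{-1}Z_k^T$ is the orthogonal projection onto the range of $Z_k$.

Let $e_{k,i}$ be the coordinate vector of row $i$ in block $k$, and put

$$\pi_{k,i}=P_ke_{k,i}=Z_kW_k^{-1}z_{k,i}.$$

This vector is $\mathcal F_{k-1}$-measurable. It satisfies $\|\pi_{k,i}\|_2^2\le p\eta$ by (10), and $Z_t^T\pi_{k,i}=z_{k,i}$ for $t\ge k$.

We claim that

$$\sum_{k,i}\pi_{k,i}\pi_{k,i}^T\preceq4\,\mathrm{Id}. \tag{13}$$

Take arbitrary vectors $c_k$ supported on block $k$, and let $r_k=c_k-P_kc_k$. The vector $r_k$ is supported on blocks $0,\dots,k$ and satisfies $Z_k^Tr_k=0$. For $t>k$, it therefore satisfies $Z_t^Tr_k=0$, and it is orthogonal to both $P_tc_t$ and $c_t$. Thus the $r_k$ are mutually orthogonal. Since $\|r_k\|_2\le\|c_k\|_2$,

$$\Big\|\sum_kP_kc_k\Big\|_2\le\Big\|\sum_kc_k\Big\|_2+\Big\|\sum_kr_k\Big\|_2\le2\Big(\sum_k\|c_k\|_2^2\Big)^{1/2}.$$

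The matrix with columns $\pi_{k,i}$ thus has norm at most two, which proves (13).

Let $\pi_k=\pi_{k,j_k}$ for a retained solve, and $\pi_k=0$ otherwise. The matrices

$$Y_k=\sum_i\pi_{k,i}\pi_{k,i}^T-p^{-1}\pi_k\pi_k^T$$

are martingale differences, and $Y_k\preceq Ip\eta\,\mathrm{Id}\preceq\eta\,\mathrm{Id}$. Moreover,

$$\mathbb E[Y_k^2\mid\mathcal F_{k-1}]\preceq p^{-1}\sum_i\|\pi_{k,i}\|_2^2\,\pi_{k,i}\pi_{k,i}^T\preceq\eta\sum_i\pi_{k,i}\pi_{k,i}^T.$$

By (13), inequality (12) applies with $L=\eta$, $\sigma^2=4\eta$, and $s=1/2$. With the stated probability, $\Theta_t=\sum_{k\le t}Y_k\preceq\frac12\mathrm{Id}$ for all $t$. On this event,

$$W_t-V_t/p=Z_t^T\Theta_tZ_t\preceq\tfrac12W_t,$$

so $E_N$ holds. □

*Proposition 4 (Positive Combination):* With probability at least $1-\delta$, the event $E_N$ holds and there are numbers $\theta_k\le1/2$ such that

$$\zeta:=\sum_{k=1}^N(1-\theta_k)z_k\quad\text{satisfies}\quad\|\zeta\|_2\le N\sqrt{2p\eta}. \tag{14}$$

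*Proof:* Express each new vector through its predecessors:

$$z_k=V_{k-1}V_{k-1}^{-1}z_k=pV_{k-1}^{-1}z_k+\sum_{l<k}(z_l^TV_{k-1}^{-1}z_k)z_l.$$

Set $\theta_l=\sum_{k=l+1}^Nz_l^TV_{k-1}^{-1}z_k$. Summing the identity over $k$ gives $\zeta=p\sum_kV_{k-1}^{-1}z_k$.

On $E_{k-1}$, (10) implies

$$z_k^TV_{k-1}^{-1}z_k\le2\eta. \tag{15}$$

Since $V_{k-1}\succeq p\,\mathrm{Id}$, it follows that $\|pV_{k-1}^{-1}z_k\|_2^2\le2p\eta$. Thus (14) holds on $E_N$.

It remains to bound the $\theta_l$. Fix $l$, and for $k>l$ put

$$\Delta_k=\mathbf 1_{E_{k-1}}\,z_l^TV_{k-1}^{-1}z_k.$$

These are martingale differences. By (15), the relation $V_{k-1}\succeq V_{l-1}$, and Cauchy–Schwarz, $|\Delta_k|\le2\eta$. The Sherman–Morrison formula gives

$$(z_l^TV_{k-1}^{-1}z_k)^2=(1+z_k^TV_{k-1}^{-1}z_k)\;z_l^T(V_{k-1}^{-1}-V_k^{-1})z_l.$$

The last factor is nonnegative and telescopes in $k$. Together with (15), this yields $\sum_k\Delta_k^2\le(1+2\eta)2\eta\le4\eta$ on every sample path.

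Let $\beta=1/(16\eta)$, so that $|\beta\Delta_k|\le1/8$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,

$$\mathbb E\exp\Big(\beta\sum_k\Delta_k-\beta^2\sum_k\Delta_k^2\Big)\le\mathbb E\prod_k(1+\beta\Delta_k)=1.$$

Markov's inequality now gives

$$\Pr\Big(\sum_k\Delta_k\ge\tfrac12\Big)\le e^{-\beta/2+4\eta\beta^2}=e^{-1/(64\eta)}=(\delta/N)^2.$$

On $E_N$, we have $\sum_k\Delta_k=\theta_l$. By a union bound over $l$ and Proposition 3, the total failure probability is at most $(n+NI+N)(\delta/N)^2\le\delta$. □

#### Step 3 (Normalization)

*Proof of the Main Theorem:* Work on the event of Proposition 4. Put $U_k=(1-\theta_k)w_k$ for retained solves and $U_k=0$ for the others. Let

$$s_i=\sum_{k\in S_i}U_k,\qquad \bar s=\frac1I\sum_is_i.$$

We first show that $\bar s$ is much larger than $\zeta$. Let $T=NCR/\epsilon\ge N$. We have $\ln(1+p\eta)\ge0.99p\eta$ and $\ln I\le\ln T$. Hence (6) and (10) give

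$$\ln(1+\Omega)\ge\Big(\frac{990}{128}-\frac13\Big)\ln T\ge7\ln T.$$

In particular, $\Omega-1\ge T^6$.

Choose a unit vector $h\in\mathbb R^I$ whose entries sum to zero. Evaluate $V_N\succeq\frac p2W_N$ at $a_i=(h_i,0,\dots,0)$ and $\tau=0$. This gives

$$p+\sum_{k\text{ retained}}w_k^2\ge\frac p2(1+\Omega).$$

Since $U_k\ge w_k/2$ for retained solves,

$$\bar s\ge\frac1{2I}\sqrt{p(\Omega-1)/2}.$$

The vector $\zeta$ has at most $I(m+2)$ coordinates in $(\mathbb R^{m+1})^I\times\mathbb R$. Therefore, by (14),

$$\frac{3\|\zeta\|_1}{\bar s}\le12IN\sqrt{\frac{\eta I(m+2)}{\Omega-1}}\le\frac{N^3}{T^3}\le\frac{\epsilon}{CR}\le1. \tag{16}$$

The $i$th block of $\zeta$ is

$$(\zeta_{i0},\zeta_i')=\sum_{k\in S_i}U_ky_k-\frac1I\sum_kU_ky_k.$$

Its first coordinate is $\zeta_{i0}=s_i-\bar s$, so (16) implies $s_i>0$. Define a feasible point of (4) by

$$u_k=\frac{U_k}{s_{j_k}},\qquad \mu=\frac{\sum_kU_k\lambda^k}{\sum_kU_k}.$$

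Then $R\zeta_i'=s_i\mu_i-\bar s\mu$, so $\bar s(\mu_i-\mu)=R\zeta_i'-\zeta_{i0}\mu_i$. As $\|\mu_i\|_1\le R$,

$$\sum_i\|\mu_i-\mu\|_1\le R\|\zeta\|_1/\bar s. \tag{17}$$

Let $\bar v_i=\sum_{k\in S_i}u_kv_{k,i}\in[-2,2]$. The last coordinate of $\zeta$ is $\zeta_*=\sum_is_i\bar v_i$. Thus

$$\bar s\sum_i\bar v_i=\zeta_*-\sum_i\zeta_{i0}\bar v_i\ge-2\|\zeta\|_1.$$

Using (8) and $\sum_ku_k=I$, we obtain

$$\sum_ku_kb_k=\frac1I\sum_ku_kq(\lambda^k)+CR\sum_i\bar v_i\ge\min_{k\le N}q(\lambda^k)-2CR\|\zeta\|_1/\bar s. \tag{18}$$

Substituting (17) and (18) into (4) and applying (16) proves (7). □

### E. Practical Implementation

*Inequality Constraints:* For constraints $\sum_ig_i(x_i)\le0$ and nonnegative prices, add $\mu\ge0$ to (4). Validity is preserved. The Main Theorem also holds, because its $\mu$ is a convex combination of prices.

*Inexact Solves:* Suppose that subsystem $i$ reports a proven lower bound within $\epsilon_i$ of its optimal value. Then (4) remains valid, and (7) loses a further $\sum_i\epsilon_i$. A solution that only satisfies the surrogate optimality condition of [1] does not supply such a bound.

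*Scope:* A coordinator that can make all subsystems solve at one price obtains a dual value in $I$ solves. The theorem describes what is available with no additional solves and no control over the prices. Assumption 2 does not in general cover dedicated solvers with nearly constant solving times, such as those in Example 2 of [1].

## IV. Examples

Two analytical examples show the limits of the result.

***Example 1 (Necessary Number of Replies):*** Let each subsystem have one solution, with zero cost and usage, so that $q_i\equiv0$. Let the labels $j_k$ be independent and uniform.

*Proposition 5:* For all $I\ge2$, $m\ge1$, and $C,R>0$, there is a price rule satisfying Assumption 2 and $\|\lambda^k\|_1\le R$ with the following properties. The hulls of the prices seen by subsystems 1 and 2 are always disjoint. For every $N$, with probability at least $1/2$,

$$B_N\le-\frac{CR}{4}\,2^{-4N/(Im)}.$$

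*Proof:* Let $o_0=0$, and let $o_1,\dots,o_{m-1}$ be the coordinate vectors of $\mathbb R^{m-1}$. Maintain intervals $J_0,\dots,J_{m-1}$, initially all equal to $[0,1]$.

At each step, choose a longest interval $J_a$, let $h$ be its midpoint, and post the price $\frac R2(o_a,h)$. If subsystem 1 reads the price, keep the upper half of $J_a$. If subsystem 2 reads it, keep the lower half. Otherwise, change nothing.

After $H$ halvings, every interval has length at least $\Lambda=2^{-\lceil H/m\rceil}$. Let $h_a$ be the current midpoints. For $o\in\mathbb R^{m-1}$ with coordinates $o^{(a)}$, consider the affine function

$$\psi(o,h)=h-h_0-\sum_{a=1}^{m-1}(h_a-h_0)\,o^{(a)}.$$

It is at most $-\Lambda/2$ at the rescaled prices of subsystem 1 and at least $\Lambda/2$ at those of subsystem 2. Its gradient has entries in $[-1,1]$. Hence $\|\mu_1-\mu_2\|_1\ge R\Lambda/2$ in (4), and $B_N\le-CR\Lambda/2$.

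Finally, $\mathbb EH=2N/I$, so $H\le4N/I$ with probability at least $1/2$. □

Achieving (7) with probability above $1/2$ therefore requires

$$N\ge\frac{Im}{4}\log_2\frac{CR}{4\epsilon}$$

for this rule. By Proposition 1, no other use of the replies does better. For fixed $\delta<1/2$, $p=1/I$, and $\epsilon\le CR/(8Im)$, condition (6) exceeds this necessary count by a factor $O(\ln(Im\ln(CR/\epsilon)))$. Since the hulls never meet, neither the error $\epsilon$ nor knowledge of $C$ can be dispensed with.

***Example 2 (Freshness Is Not Enough):*** The freshness assumption of [1] requires every subsystem to reply at least once in any $D$ consecutive iterations, for some fixed $D$.

*Proposition 6:* For all $M>1$, $0<r<1$, and $C>0$, there is a run of DA-SLR with $m=1$, $I=4$, and optimal subproblem solutions that satisfies Assumption 1 and freshness, but for all large $K$ has

$$B_K\le\min_{K/2\le k\le K}q(\lambda^k)-Ct_K/2.$$

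*Proof:* Give the subsystems the following cost–usage pairs, where $0<\kappa<C$:

- subsystem 1 has $(0,0)$ and $(C,-C)$;
- subsystem 3 has $(0,0)$, $(0,\kappa)$, and $(0,-\kappa)$;
- subsystems 2 and 4 have only $(0,0)$.

Then $q(\lambda)=-\kappa|\lambda|$ for $\lambda\le1$. Subsystem 3 returns usage $-\kappa\operatorname{sgn}\lambda$, with the convention $\operatorname{sgn}0=-1$.

Take $t_0=1$. Initialize by solving all subproblems at $\lambda^0=3$, and include these replies in $B_K$. At iteration $k\ge1$, one subsystem delivers its pending solution and starts a solve at $\lambda^k$. Update (3) is then applied.

Assign iteration $3n$ to subsystem 3 and iteration $3n+1$ to subsystem 4. Assign iteration $k=3n+2$ to subsystem 1 if $\lambda^k\le-t_k$, to subsystem 2 if $\lambda^k\ge t_k$, and to subsystem 4 otherwise.

While the stored usage of subsystem 1 is $-C$, the price falls. Since $\sum_kt_k=\infty$, subsystem 1 eventually delivers a reply to a negative price. Its stored usage is zero from then on. With $d_n=\lambda^{3n}$ and $T_n=t_{3n}+t_{3n+1}+t_{3n+2}$, the subsequent prices obey

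$$d_{n+1}=d_n-T_n\operatorname{sgn}d_{n-1}.$$

The entire trajectory is independent of $\kappa$.

The sign of $d_n$ changes infinitely often, because $\sum_nT_n=\infty$. Suppose that it changes at a large index $n$. Then $|d_n|\le T_{n-1}$, and the next three steps continue away from zero. Iteration $3n+2$ therefore goes to subsystem 1 or 2, according to the new sign. Also, $|d_{n+1}|\le2T_{n-1}$. Since $T_{n+1}/T_n\to1$, the sign changes again by index $n+4$. It follows that freshness holds and that $|\lambda^k|=O(t_k)$.

In (5), take

$$(\phi_1,\gamma_1)=(-Ct_K/2,\,-C/2),\qquad(\phi_2,\gamma_2)=(-Ct_K/2,\,C/2),$$

and take zero for the other two subsystems. This choice is feasible for three reasons. Subsystem 1 has seen only prices at most $-t_K$ and the price $3$, where $q_1(3)=-2C$. Subsystem 2 has seen only prices at least $t_K$. All reported values are nonpositive. Hence $B_K\le-Ct_K$.

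For large $K$ and $K/2\le k\le K$, we have $q(\lambda^k)\ge-c\kappa t_K$, with $c\ge1$ independent of $\kappa$. Choosing $\kappa=C/(2c)$ completes the proof. □

Under this schedule, the loss is at least of order $K^{-1/M}$, even against the worst price in the last half of the run. Under random starts, Corollary 2 makes it smaller than every power of $1/K$, against a window of only $\ln^3K$ solves.

## V. Conclusion

With optimal subproblem solutions, bounded usage and prices, and random starts, the replies of an asynchronous run contain a lower bound nearly as good as the worst true dual value in a window of length nearly proportional to $m/p$. This holds for every adaptive price rule. Freshness alone does not provide the same guarantee. Whether the remaining logarithmic factor in (6) can be removed is left open.
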